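# ON THE GLIVENKO–CANTELLI PROBLEM FOR CONDITIONAL EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ have an arbitrary distribution, with $X$ in $\mathbb R^d$ and $Y$ in a Polish space, and let $\mathcal F$ be a countable, uniformly bounded class of functions. We determine, up to a null set, the set of points $x$ at which consistent covariate-based weights can estimate the law of $Y$ given $X=x$ uniformly over $\mathcal F$. This set has full measure if and only if $\mathcal F$ is a Glivenko–Cantelli class for the *marginal* law $P$ of $Y$ and almost every conditional law is uniformly $L^1(P)$-continuous on $\mathcal F$. A kernel estimate with a data-driven bandwidth converges almost surely at almost every point of the set. For distribution functions the criterion is that no coordinate of $Y$ has a conditional atom which is not also a marginal atom. This corrects a theorem of Stute (1986), which asserts convergence for all distributions.

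*AMS subject classifications.* Primary 60F15, 62G05; secondary 60B12.

*Key words and phrases.* Conditional empirical measure, Glivenko–Cantelli class, shattering, differentiation of integrals, consistent weights.

## 0. Introduction and main results.

This paper gives necessary and sufficient conditions for the uniform convergence of conditional empirical measures. Let $(X,Y)$ take values in $\mathbb R^d\times S$, with $S$ Polish. Write $\mu$ and $P$ for the laws of $X$ and $Y$, and $m^x$ for the law of $Y$ given $X=x$. "Almost all $x$" refers to $\mu$.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. Put $I(x,a)=\prod_{j=1}^d(x_j-a/2,x_j+a/2]$, and let $N_n(x,a)$ count the $i\le n$ with $X_i\in I(x,a)$. The empirical measure of the corresponding $Y_i$ is denoted by $m^x_{n,a}$; it is zero if there are none. Its population version $\bar m^x_a$ is the law of $Y$ given $X\in I(x,a)$. For bandwidths with

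$$a_n\to0,\qquad na_n^d\to\infty,\tag{1}$$

we write $m_n^x=m^x_{n,a_n}$. Almost sure statements will also use

$$\sum_n\exp(-tna_n^d)<\infty\quad\text{for every }t>0.\tag{2}$$

Let $\mathcal F$ be a countable class of Borel functions $f:S\to[0,1]$. We regard a measure $Q$ as the function $f\mapsto Q(f)=\int f\,dQ$, and put $\|u\|=\sup_{f\in\mathcal F}|u(f)|$. The object of study is

$$D_n(x)=\|m_n^x-m^x\|.\tag{3}$$

Adding pointwise limits of sequences to $\mathcal F$ does not change (3). Closed orthants, half-spaces and convex sets are therefore covered.

Theorem 1 of Stute (1986) states that, for orthants and under (1) and (2), $D_n(x)\to0$ almost surely for almost all $x$, whatever the distribution of $(X,Y)$. This is not correct. Let $Y=X$ be uniform on $[0,1]$. The true conditional distribution function jumps by one at $x$, where the estimate is almost surely continuous. So $D_n(x)\ge\frac12$ for every $n$. The gap is in the final Pólya–Cantelli step. That step needs convergence at the jumps of $m^x$, and these may move with $x$. We know of no published correction.

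We shall show that, for any class and any distribution, there are exactly two obstructions to uniform convergence.

The first depends only on $P$. Points $y_1,\dots,y_k$ are *$\gamma$-shattered* if there are levels $h_1,\dots,h_k$ such that, for every $L\subset\{1,\dots,k\}$, some $f\in\mathcal F$ satisfies $f(y_i)\ge h_i+\gamma$ for $i\in L$ and $f(y_i)\le h_i$ for $i\notin L$. A Borel set $A$ with $P(A)>0$ is a *witness* if, for some $\gamma>0$ and all $k$, $P^k$-almost every element of $A^k$ is $\gamma$-shattered. Let $W$ be a countable union of witnesses of largest possible measure, with $W=\emptyset$ if there are none. By Talagrand (1987), $W=\emptyset$ exactly when $\mathcal F$ is a Glivenko–Cantelli class for $P$.

The second obstruction is an oscillation. Put $\rho(f,g)=\int_{S\setminus W}|f-g|\,dP$ and

$$J(x)=\lim_{\delta\downarrow0}\ \sup\{|m^x(f)-m^x(g)|:\ f,g\in\mathcal F,\ \rho(f,g)<\delta\}.\tag{4}$$

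The domain of convergence will be

$$G=\{x:\ m^x(W)=0\text{ and }J(x)=0\}.\tag{5}$$

A large class requires a wide window. Let $V_n(\gamma)$ be the largest size of a $\gamma$-shattered subfamily of those $Y_1,\dots,Y_n$ which lie outside $W$. Put $v_n(\gamma)=\mathbb EV_n(\gamma)$ and consider the condition

$$v_n(\gamma)=o(na_n^d)\quad\text{for every }\gamma>0.\tag{6}$$

We shall see that $v_n(\gamma)=o(n)$ always holds, so sequences satisfying (1), (2) and (6) exist. For a Vapnik–Chervonenkis class, (6) follows from (1).

The bandwidth can also be chosen without knowing the distribution. Let $\varepsilon_i$ be independent random signs, and put

$$R_n(x,a)=\frac1{N_n(x,a)}\,\mathbb E_\varepsilon\Big\|\sum_{i\le n:\,X_i\in I(x,a)}\varepsilon_i\delta_{Y_i}\Big\|,$$

with $R_n=1$ for an empty window. Let $\hat a_n(x)$ be the largest minimizer, over $a\in\{1,\frac12,\dots,\frac1n\}$, of

$$\Gamma_n(x,a)=a+R_n(x,a)+\sqrt{\ln n/N_n(x,a)}.\tag{7}$$

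**THEOREM 1.** *Let the distribution of $(X,Y)$ be arbitrary. For almost all $x$, the following hold with probability one.*

(a) *Under* (1) *and* (2), *$\liminf D_n(x)>0$ if $x\notin G$.*

(b) *Under* (1), (2) *and* (6), *if $m^x(W)=0$, then*

$$\tfrac12J(x)\le\liminf_{n\to\infty}D_n(x)\le\limsup_{n\to\infty}D_n(x)\le J(x).\tag{8}$$

(c) *If $m^x(W)=0$, then* (8) *also holds with $\hat a_n(x)$ in place of $a_n$.*

Thus one estimate, depending on $\mathcal F$ alone, converges almost everywhere on $G$ for every distribution. The Glivenko–Cantelli property enters only through the marginal $P$. That property for the conditional laws $m^x$ is neither necessary nor sufficient for $\mu(G)=1$; see the remark after the proof of Proposition 5.

The set $G$ is not peculiar to kernels. Let $X_0$ have law $\mu$ and be independent of the sample. Consider weights $w_{ni}(x)\ge0$ that sum to one and are Borel functions of $x,X_1,\dots,X_n$. In the spirit of Stone (1977), call them *consistent* if, for each bounded Borel $\varphi$,

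$$\sum_iw_{ni}(X_0)\varphi(X_i)\to\varphi(X_0)\quad\text{and}\quad\sum_iw_{ni}^2(X_0)\to0\quad\text{in probability}.\tag{9}$$

Put $D_n^w(x)=\|\sum_iw_{ni}(x)\delta_{Y_i}-m^x\|$.

**THEOREM 2.** *Let the weights be consistent.*

(a) *If $B$ is a Borel set and $D^w_n(X_0)1_B(X_0)\to0$ in probability, even along a subsequence, then $\mu(B\setminus G)=0$.*

(b) *If $v_n(\gamma)\sum_iw_{ni}^2(X_0)\to0$ in probability for every $\gamma>0$, then $D^w_n(X_0)1_G(X_0)\to0$ in probability.*

In particular, for a Vapnik–Chervonenkis class all consistent weights have the same domain of convergence.

The oscillation $J$ limits every other method as well. By an *estimator* we mean real Borel functions $\hat m_n^x(f)$ of $x$ and the first $n$ observations, one for each $f\in\mathcal F$. An estimator can be tailored to a single distribution, so we allow a small rearrangement $T$ of the covariate. Note that $m^x$ is the law of $Y$ given $TX=Tx$.

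**THEOREM 3.** (a) *Let $\mathcal F$ be a Glivenko–Cantelli class for $P$. For every estimator and every $\epsilon>0$ there is a $\mu$-preserving Borel bijection $T$ of $\mathbb R^d$, with $|Tx-x|\le\epsilon$, such that the estimator computed from the data $(TX_i,Y_i)$ satisfies*

$$\|\hat m_n^{Tx}-m^x\|\ge\tfrac14J(x)\quad\text{for all }n,$$

*with probability one, for almost all $x$.*

(b) *Let $\mathcal F$ consist of the half-lines $(-\infty,q]$, $q\in\mathbb Q$, and let $0\le c<1$. No estimator satisfies $\limsup\|\hat m^x_n-m^x\|\le cJ(x)$, with probability one for almost all $x$, under every distribution of $(X,Y)$.*

So no estimator improves the upper constant in (8). The lower constant is attained by the kernel estimate when $Y=X$ is uniform.

Next we fix $P$ and ask which classes behave well for every covariate. The *$\gamma$-dimension* of a set $A\subset S$ is the supremum of the sizes of its $\gamma$-shattered subsets.

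**THEOREM 4.** *Fix $P$ and $\mathcal F$, and let $(X,Y)$ range over all distributions with $Y\sim P$.*

(a) *We have $\mu(G)=1$ for all of them if and only if $P$ is carried by a set that is separable in the pseudometric $\|\delta_y-\delta_{y'}\|$.*

(b) *The following are equivalent.*

(i) *For all of them, and all bandwidths satisfying* (1), *$\|m_n^x-\bar m^x_{a_n}\|\to0$ in probability for almost all $x$.*

(ii) *For all $\gamma,\epsilon>0$, some Borel set $A$ with $P(A)>1-\epsilon$ has finite $\gamma$-dimension.*

For a class of sets, the condition in (a) says that, off a null set, the class distinguishes only countably many types of points. Condition (ii) says that the class is Vapnik–Chervonenkis off a set of small measure. It is a version, for one fixed $P$, of the criterion of Alon, Ben-David, Cesa-Bianchi and Haussler (1997) for convergence uniformly in $P$.

Finally, (6) cannot be dropped, and its $o$ cannot be replaced by $O$.

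**PROPOSITION 5.** *For every sequence satisfying* (1) *and* (2), *there are a distribution and a countable class of sets such that $\mu(G)=1$, but $\liminf D_n(x)>0$ with probability one for almost all $x$. If $a_n=n^{-\alpha}$ with $0<\alpha<1/d$, one can also arrange that $v_n(\gamma)=O(na_n^d)$.*

## 1. Conditional distribution functions and other examples.

For a single bounded function, distribution-free almost sure convergence is due to Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). Unbounded responses were treated by Stute (1986) and by Kozek, Leslie and Schuster (1998). Later results for whole classes include those of Polonik and Yao (2002), Einmahl and Mason (2005) and Portier (2025). These give rates or limit laws, under entropy conditions together with density or continuity assumptions. Without a covariate, necessary and sufficient conditions were found by Vapnik and Chervonenkis (1971), Steele (1978) and Talagrand (1987). Theorems 1 and 2 are their conditional counterpart, and they use Talagrand's theorem.

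We now return to distribution functions. Let $S=\mathbb R^p$ and put

$$\Delta_j(x)=\sup\{m^x(y_j=t):\ t\in\mathbb R,\ P(y_j=t)=0\}.$$

This is the largest conditional atom of the $j$th coordinate that is not a marginal atom.

**THEOREM 6.** *Let $\mathcal F$ be the class of orthants $(-\infty,y]$, and assume* (1) *and* (2).

(a) *For almost all $x$, with probability one,*

$$\tfrac12\max_j\Delta_j(x)\le\liminf D_n(x)\le\limsup D_n(x)\le\sum_j\Delta_j(x).$$

(b) *Let $h>0$ be a Borel function on $\mathbb R^p$, nondecreasing in each argument. Suppose that $\mathbb Eh(Y)^{-r}<\infty$ and $\ln n/(na_n^d)=O(n^{-1/r})$ for some $r>1$. Then for almost all $x$, with probability one,*

$$D_n(h,x)=\sup_y\frac{|m^x_n(-\infty,y]-m^x(-\infty,y]|}{h(y)}$$

*tends to zero if and only if $\Delta_1(x)=\dots=\Delta_p(x)=0$.*

The bandwidth condition in (b) follows from that of Stute's Theorem 2. His Theorems 1 and 2 therefore hold precisely when all $\Delta_j$ vanish almost everywhere. His strong law for the Nadaraya–Watson estimate needs no such condition: it follows by truncation from (16) and (18) below.

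In two common situations condition (6) is not needed.

**THEOREM 7.** *Assume* (1) *and* (2).

(a) *Suppose that $m^x\ll P$ for almost all $x$, as is the case when $(X,Y)$ has a joint density. Then $D_n(x)\to0$ with probability one for almost all $x$ if and only if $\mathcal F$ is a Glivenko–Cantelli class for $P$.*

(b) *Let $P$ have a Lebesgue density on $\mathbb R^p$, and let $\mathcal F$ be the class of closed convex sets. For almost all $x$, $D_n(x)\to0$ with probability one if and only if $m^x(\partial C)=0$ for every convex $C$.*

## 2. Lemmas and proofs.

We first record the published results that we use.

*Differentiation.* For $\varphi\in L^1(\mu)$ and almost all $x$,

$$\lim_{a\downarrow0}\frac1{\mu(I(x,a))}\int_{I(x,a)}\varphi\,d\mu=\varphi(x),\qquad\liminf_{a\downarrow0}\frac{\mu(I(x,a))}{a^d}>0.\tag{10}$$

See Devroye (1981). The covering theorem of Morse (1947) allows half-open cubes.

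*Symmetrization.* For independent centered processes $\zeta_i$ on $\mathcal F$, the quantities $\mathbb E\|\sum\zeta_i\|$ and $\mathbb E\|\sum\varepsilon_i\zeta_i\|$ agree within a factor of 2 [Ledoux and Talagrand (1991), Lemma 6.3]. If $Q_N$ is the empirical measure of a sample $Z_1,\dots,Z_N$ from $Q$, and $R=\mathbb E_\varepsilon\|N^{-1}\sum\varepsilon_i\delta_{Z_i}\|$, the usual form of this is

$$\tfrac12(\mathbb ER-N^{-1/2})\le\mathbb E\|Q_N-Q\|\le2\,\mathbb ER.\tag{11}$$

*Configuration functions.* Let $V$ be the largest size of a subfamily of an independent sample having some property that is inherited by subfamilies. Boucheron, Lugosi and Massart (2000) proved that

$$\mathbb P(V\ge\mathbb EV+t)\le e^{-t^2/(2\mathbb EV+2t/3)},\qquad\mathbb P(V\le\mathbb EV-t)\le e^{-t^2/(2\mathbb EV)}.\tag{12}$$

*Entropy.* There are absolute constants $c_0,K_0>0$ with the following property. If a class bounded by one has $c_0\eta$-dimension $V$, where $0<\eta<1$, then for every probability $Q$ it has an $\eta$-net in $L^2(Q)$ of size at most $(2/\eta)^{K_0V}$ [Mendelson and Vershynin (2003), Theorem 1].

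*Witnesses.* A countable, uniformly bounded class that is not Glivenko–Cantelli has a witness [Talagrand (1987)]. The converse follows from (11) and part (a) of the next lemma.

**LEMMA 8.** *For points $y_1,\dots,y_N$ and probability weights $w_i$, put $R=\mathbb E_\varepsilon\|\sum\varepsilon_iw_i\delta_{y_i}\|$.*

(a) *If $(y_i)_{i\in L}$ is $\gamma$-shattered, then $R\ge\frac\gamma2\sum_{i\in L}w_i$.*

(b) *For $0<\eta<1$ there are $\gamma,C>0$, depending only on $\eta$, such that for every Borel set $A$*

$$R\le\eta+\sum_iw_i1_A(y_i)+C\Big((1+V)\sum_iw_i^2\Big)^{1/2}.$$

*Here $V$ is the largest size of a $\gamma$-shattered subfamily of the points outside $A$.*

PROOF. (a) By Jensen's inequality, deleting the terms with $i\notin L$ does not increase $R$. For given signs, choose $f$ to be at least $h_i+\gamma$ where $\varepsilon_i=1$, and at most $h_i$ where $\varepsilon_i=-1$. The expected contribution of index $i$ is then at least $w_i\gamma/2$.

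(b) The points in $A$ contribute at most $\sum w_i1_A(y_i)$. Put $\gamma=c_0\eta$. The functions $f1_{A^c}$, restricted to the given points, have an $\eta$-net in $L^2(\sum w_i\delta_{y_i})$ of size $M\le(2/\eta)^{K_0V}$. We may take its members to be $[0,1]$-valued. Passing to the net costs at most $\eta$. By the sub-Gaussian maximal inequality, the expected maximum over the net is at most $(2\ln(2M)\sum w_i^2)^{1/2}$. □

The class $\mathcal F^\circ=\{f1_{W^c}:f\in\mathcal F\}$ has no witness. Indeed, it shatters no point of $W$. A witness for it would thus be a witness for $\mathcal F$ essentially disjoint from $W$, contrary to maximality. So $\mathcal F^\circ$ is Glivenko–Cantelli for $P$. This has two consequences.

First, Lemma 8(a) and (11) give $v_n(\gamma)=o(n)$. By (12) and Borel–Cantelli, with probability one,

$$V_n(\gamma)=o(n),\qquad\text{and under (2) and (6),}\quad V_n(\gamma)=o(na_n^d).\tag{13}$$

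Second, by the contraction principle, the functions $|f-g|1_{W^c}$ also form a Glivenko–Cantelli class. Hence $\rho$ is a uniform limit of its empirical versions, each of which is totally bounded. So $(\mathcal F,\rho)$ is totally bounded, and the space $\mathbb B$ of uniformly $\rho$-continuous functions on $\mathcal F$ is separable under $\|\cdot\|$.

Write $b(x,a)=\|\bar m_a^x-m^x\|$.

**LEMMA 9.** *Fix $x$ and $a$ with $\mu(I(x,a))>0$. Put $N=N_n(x,a)$, $R=R_n(x,a)$, $b=b(x,a)$ and $D=\|m^x_{n,a}-m^x\|$. Condition on a value $N\ge1$, and let $t>0$. With probability at least $1-4e^{-2Nt^2}$, both $D$ and $R$ are within $t$ of their conditional means, and*

$$\max(b,R/4)-2t-N^{-1/2}\le D\le b+2R+3t.\tag{14}$$

PROOF. Given which $X_i$ fall in the window, the corresponding $Y_i$ are a sample from $Q=\bar m_a^x$. Changing one of them changes $D$ and $R$ by at most $1/N$. The first assertion is thus the inequality of McDiarmid (1989).

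Jensen's inequality gives $\mathbb ED\ge b$, and hence $\mathbb E\|Q_N-Q\|\le2\,\mathbb ED$. By (11),

$$\mathbb ER\le4\,\mathbb ED+N^{-1/2},\qquad\mathbb ED\le b+2\,\mathbb ER.$$

These bounds and the first assertion yield (14). □

The next lemma replaces the Pólya–Cantelli step. Its upper bound is a quantitative form of the classical proof that Bochner integrals can be differentiated; see Diestel and Uhl (1977).

**LEMMA 10.** (a) *For almost all $x$ with $m^x(W)=0$,*

$$\tfrac12J(x)\le\liminf_{a\downarrow0}b(x,a)\le\limsup_{a\downarrow0}b(x,a)\le J(x).$$

(b) *For each fixed $u:\mathcal F\to\mathbb R$, we have $\|m^x-u\|\ge J(x)/4$ for almost all $x$ with $m^x(W)=0$.*

PROOF. We claim that $\operatorname{dist}(m^x,\mathbb B)=J(x)/2$. The inequality $\ge$ is immediate from (4). For the reverse, let $J_\delta$ be the supremum in (4), and put

$$u(f)=\inf_{g\in\mathcal F}\{m^x(g)+\rho(f,g)/\delta\}.$$

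This function is $\rho$-Lipschitz. Since $0\le m^x\le1$, it satisfies $m^x-J_\delta\le u\le m^x$. So $u+J_\delta/2$ is within $J_\delta/2$ of $m^x$, which proves the claim.

For bounded $u$, put $\varphi_u(x)=\|m^x-u\|$. Then

$$b(x,a)\le\frac1{\mu(I(x,a))}\int_{I(x,a)}\varphi_u\,d\mu+\varphi_u(x),$$

so that, by (10),

$$\limsup_{a\downarrow0}b(x,a)\le2\varphi_u(x)\quad\text{for almost all }x.\tag{15}$$

Letting $u$ run through a countable dense subset of $\mathbb B$ gives the upper bound in (a).

Since $\bar m_a^x\le P/\mu(I(x,a))$, the function $f\mapsto\bar m^x_a(f1_{W^c})$ belongs to $\mathbb B$. Therefore $b(x,a)\ge J(x)/2-\bar m^x_a(W)$. By (10), $\bar m^x_a(W)\to m^x(W)$ for almost all $x$. This gives the lower bound in (a).

That bound and (15) give (b) for bounded $u$. For unbounded $u$, (b) is trivial. □

**PROOF OF THEOREM 1.** Write $N_n=N_n(x,a_n)$, $R_n=R_n(x,a_n)$ and $p_n=\mu(I(x,a_n))$. For almost all $x$ we have $p_n\ge c(x)a_n^d$ for large $n$, with $c(x)>0$. By Chernoff's bound and (2),

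$$\sum_n\mathbb P(|N_n-np_n|>\epsilon np_n)<\infty\quad\text{for every }\epsilon>0.$$

Hence, for each fixed $t>0$, the conclusions of Lemma 9 hold with $a=a_n$ for all large $n$, with probability one. In the same way, Hoeffding's inequality and (10) show that for every bounded Borel $g$

$$m_n^x(g)\to m^x(g)\quad\text{with probability one, for almost all }x.\tag{16}$$

(a) If $m^x(W)>0$, then $m^x(A)>0$ for one of the countably many witnesses $A$ that form $W$. Almost surely, the $Y_i$, $i\le n$, falling in $A$ are $\gamma$-shattered, where $\gamma$ depends only on $A$. By Lemma 8(a), $R_n\ge\gamma m_n^x(A)/2$. Now (14) and (16) give $\liminf D_n(x)\ge\gamma m^x(A)/8>0$.

If $m^x(W)=0$, then (14) and Lemma 10(a) give $\liminf D_n(x)\ge J(x)/2$.

(b) Lemma 8(b), with $A=W$, gives for every nonempty window

$$R_n(x,a)\le\eta+m^x_{n,a}(W)+C\big((1+V_n(\gamma))/N_n(x,a)\big)^{1/2}.\tag{17}$$

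Take $a=a_n$. If $m^x(W)=0$, then (13) and (16) show that $R_n\to0$ almost surely. By (14), $D_n(x)-b(x,a_n)\to0$. Now apply Lemma 10(a).

(c) Apply Lemma 9 to each of the $n$ candidate bandwidths, with $t=(2\ln n/N)^{1/2}$. The total failure probability is at most $4n^{-3}$. So almost surely, for all large $n$ and all candidates $a$,

$$\big|\,\|m^x_{n,a}-m^x\|-b(x,a)\big|\le5\,\Gamma_n(x,a).$$

For fixed $a=1/l$, the strong law, (13) and (17) give

$$\limsup_n\Gamma_n(x,a)\le a+\bar m^x_a(W).$$

For almost all $x$ with $m^x(W)=0$, the right side tends to zero as $l\to\infty$. Thus $\Gamma_n(x,\hat a_n(x))\to0$, and in particular $\hat a_n(x)\to0$. Lemma 10(a) completes the proof. □

**PROOF OF THEOREM 2.** Write $w_i=w_{ni}(X_0)$ and $R_n^w=\mathbb E_\varepsilon\|\sum\varepsilon_iw_i\delta_{Y_i}\|$. Let $\mathbb E_B$ denote integration over $\{X_0\in B\}$.

Call $B$ *separable* if there are bounded functions $u_1,u_2,\dots$ on $\mathcal F$ such that $\inf_k\varphi_{u_k}=0$ almost everywhere on $B$. For each $k$,

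$$\sum_iw_i\|m^{X_i}-m^{X_0}\|\le\sum_iw_i\varphi_{u_k}(X_i)+\varphi_{u_k}(X_0)\to2\varphi_{u_k}(X_0)$$

in probability. Hence $\mathbb E_B\sum w_i\|m^{X_i}-m^{X_0}\|\to0$ for separable $B$.

Put $\zeta_i=\delta_{Y_i}-m^{X_i}$. Using also $\mathbb E|\sum\varepsilon_iw_i|\to0$, we get

$$\mathbb E_BD_n^w(X_0)=\mathbb E_B\Big\|\sum w_i\zeta_i\Big\|+o(1),\qquad\mathbb E_BR_n^w=\mathbb E_B\Big\|\sum\varepsilon_iw_i\zeta_i\Big\|+o(1).$$

Given the covariates, the $\zeta_i$ are independent and centered. By symmetrization, for separable $B$ and along any subsequence, $\mathbb E_BD_n^w(X_0)\to0$ if and only if $\mathbb E_BR^w_n\to0$.

(a) Pass to a subsequence along which the convergence is almost sure. By Fubini's theorem there is one realization $y_1,y_2,\dots$ of the responses such that, for almost all $x\in B$, $m^x$ is a limit of convex combinations of the $\delta_{y_i}$. So $B$ is separable, and $\mathbb E_BR_n^w\to0$ along the subsequence.

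For a witness $A$, Lemma 8(a) and (9) give

$$\mathbb E_BR_n^w\ge\frac\gamma2\,\mathbb E_B\sum_iw_im^{X_i}(A)\to\frac\gamma2\int_Bm^x(A)\,\mu(dx).$$

Hence $m^x(W)=0$ almost everywhere on $B$. By Lemma 10(b), also $J\le4\inf_k\varphi_{u_k}=0$ almost everywhere on $B$.

(b) For $x\in G$ we have $m^x\in\mathbb B$, so $G$ is separable. By (9), $\mathbb E_G\sum w_i1_W(Y_i)\to0$. By Markov's inequality and the hypothesis, $(1+V_n(\gamma))\sum w_i^2\to0$ in probability. Since $R_n^w\le1$, Lemma 8(b) gives $\mathbb E_GR_n^w\to0$. □

**PROOF OF THEOREM 3.** (a) If $\mu\{x\}>0$, then $m^x\le P/\mu\{x\}$, so $J(x)=0$. Remove the atoms of $\mu$. Up to a null set, divide what remains into countably many Borel pieces of positive measure and diameter at most $\epsilon$. Identify each piece, with its normalized measure, with $\{0,1\}^{\mathbb N}$ under fair coin tossing [Kechris (1995), Theorem 17.41].

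For each piece, attach independent fair bits $\theta(\omega)$ to all finite words $\omega$. On that piece define

$$(Ts)_k=s_k+\theta(s_1\cdots s_{k-1})\pmod2.$$

Let $T$ be the identity elsewhere. Every realization of $T$ is a $\mu$-preserving Borel bijection that moves points by at most $\epsilon$. We take $T$ independent of $X_0$ and the sample.

Fix $n$, and suppose that $X_0$ lies in one of the pieces. Let $\omega$ be the shortest initial word of $X_0$ that begins no $X_i$, $1\le i\le n$, of the same piece. Such a word exists almost surely. The digits of $TX_0$ beyond the length of $\omega$ use bits that enter neither its earlier digits nor any $TX_i$. They are therefore fresh fair bits, whatever the later digits of $X_0$ may be.

Now condition on $(X_i,Y_i)_{1\le i\le n}$, on the piece, on $\omega$, and on $TX_0,\dots,TX_n$. By the preceding paragraph, $X_0$ is then distributed as $\mu$ conditioned on the cylinder $\omega$. On the other hand, $u=\hat m_n^{TX_0}$ is fixed by the conditioning. Lemma 10(b) gives $\|u-m^{X_0}\|\ge J(X_0)/4$ almost surely. This holds for every $n$, and Fubini's theorem provides a fixed $T$.

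(b) We use a diagonal construction of a kind familiar from prediction theory; compare Ryabko (1988). Suppose such an estimator exists. It is then consistent whenever $(X,Y)$ has a Lebesgue density, because $J=0$ almost everywhere in that case.

Let $X$ be uniform on $[0,1)^d$. Put

$$g=\sum_{l\ge2}\theta_l/l!,\qquad g_k=\sum_{2\le l<k}\theta_l/l!.$$

Here $\theta_l$ is constant on dyadic cubes of side $2^{-j_l}$, its values are uniform on $\{0,\dots,l-1\}$, and all these values are independent.

We choose increasing sequences $n_k$ and $j_k$ in turn. Given $j_l$ for $l<k$, there are finitely many possible $g_k$. For each of them consider the response $g_k(X)+U/(k-1)!$, with $U$ uniform on $[0,1]$ and independent of $X$. Given $X=x$, this response lies in $H_k(x)=(-\infty,g_k(x)+1/k!]$ with probability $1/k$. By consistency we can choose $n_k$ so that, in each of these models, the event

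$$E_k=\{\hat m_{n_k}^{X_0}(H_k(X_0))>2/k\}$$

has probability at most $2^{-k}$. Then choose $j_k$ so that $X_0,\dots,X_{n_k}$ lie in distinct cubes of side $2^{-j_k}$ with probability at least $1-2^{-k}$.

Now use the data $(X_i,g(X_i))$. Condition on $g_k$ and on covariates lying in distinct cubes. The remainders $g(X_i)-g_k(X_i)$ are then independent and uniform on $[0,1/(k-1)!]$, as in the model above. So $\mathbb P(E_k)\le2^{1-k}$ for these data, and only finitely many $E_k$ occur.

The events $\{\theta_k(X_0)=0\}$ are independent with probabilities $1/k$, so infinitely many of them occur. On each of them $g(X_0)\in H_k(X_0)$. Therefore

$$\limsup_n\|\hat m_n^{X_0}-\delta_{g(X_0)}\|\ge1\quad\text{almost surely}.$$

Fix $g$ by Fubini's theorem. Since $J\le1$, we have a contradiction. □

**PROOF OF THEOREM 4.** (a) Suppose that $P$ is carried by the closure of $\{y_1,y_2,\dots\}$ in the given pseudometric. A witness with gap $\gamma$ would meet some ball of radius $\gamma/3$ in positive measure. No two points of such a ball are $\gamma$-shattered, so $W=\emptyset$. Almost every $m^x$ is carried by the same closure, and hence is a limit of rational combinations of the $\delta_{y_k}$. Lemma 10(b) gives $J=0$ almost everywhere.

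Conversely, take $X=\psi(Y)$, where $\psi:S\to\mathbb R^d$ is a Borel injection. If $\mu(G)=1$, then $\delta_y=m^{\psi(y)}$ lies in the separable space $\mathbb B$ for $P$-almost all $y$.

(b) Under (1), $N_n\to\infty$ in probability for almost all $x$. By (11), the convergence in (i) is then equivalent to $R_n\to0$ in probability. Note also that a finite union of sets of finite $\gamma$-dimension has finite $\gamma$-dimension.

Assume (ii). Given $\eta$, take $\gamma$ from Lemma 8(b), and take increasing sets $A_k$ of finite $\gamma$-dimension with $P(A_k)\to1$. That lemma and (10) give

$$\limsup_n\mathbb ER_n\le\eta+m^x(A_k^c)$$

for almost all $x$. Let $k\to\infty$ and then $\eta\to0$ to obtain (i).

Now suppose that (ii) fails for some $\gamma$. Take a countable union, of largest measure, of sets of finite $\gamma$-dimension, and let $B$ be its complement. Then $P(B)>0$, and every subset of $B$ of positive measure has infinite $\gamma$-dimension. In particular $P$ has no atoms in $B$.

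Call a set a *$k$-block* if it is a union of $k$ disjoint parts of equal positive measure, such that every choice of one point from each part is $\gamma/2$-shattered. We claim that every $B'\subset B$ of positive measure contains a $k$-block.

To see this, consider the countable algebra generated by the sets $\{l\gamma/4\le f<(l+1)\gamma/4\}$, where $f\in\mathcal F$ and $l\ge0$ is an integer. Remove from $B'$ all its null intersections with members of this algebra. In the remainder choose $k$ points that are $\gamma$-shattered, and $2^k$ functions that shatter them. For each chosen point, take all $y\in B'$ at which each of these functions falls in the same interval as at that point. The resulting $k$ sets are disjoint and have positive measure, and every selection from them is $\gamma/2$-shattered. Shrinking them to equal measure proves the claim.

By exhaustion, $B'$ is a countable disjoint union of $k$-blocks, up to a null set. A $k$-block of measure $q$ contains $\lfloor q/\tau\rfloor$ disjoint $k$-blocks of measure $\tau$. So, for all large $j$, we can partition $B'$ into $2^{jd}$ sets of equal measure, of which a proportion at least $1-2^{-k}$ are $k$-blocks. Iterating, we obtain integers $1\le j_1<j_2<\cdots$ and nested partitions of $B$. The $k$th partition has $2^{dj_k}$ cells of equal measure, and a proportion at least $1-2^{-k}$ of them are $k$-blocks.

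Label these cells by the dyadic cubes of side $2^{-j_k}$ in $[0,1)^d$, respecting inclusion. If $Y\in B$, let $X$ be the point common to the closures of the labels of the cells containing $Y$. Otherwise put $X=(5,\dots,5)$. Given $Y\in B$, $X$ is uniform on the unit cube, and almost surely it lies in a labelling cube exactly when $Y$ lies in the corresponding cell.

Put $n_k=k2^{dj_k}$, and $a_n=2^{1-j_k}$ for $n_k\le n<n_{k+1}$. Then (1) holds. For almost all $x$ in the unit cube and all large $k$, the cube of side $2^{-j_k}$ containing $x$ labels a $k$-block. That cube lies in $I(x,a_{n_k})$.

Each part of the block has probability $P(B)/n_k$. The number of parts occupied by $Y_1,\dots,Y_{n_k}$ therefore has mean at least $kP(B)/2$, while $\mathbb EN_{n_k}\le2^dkP(B)$. By (12) and Lemma 8(a), $R_{n_k}\ge2^{-d-5}\gamma$ with probability tending to one. Thus (i) fails. □

**PROOF OF PROPOSITION 5.** Let $Y=(X,U)$ be uniform on $[0,1)^{d+1}$. Let $j(n)$ be the least $j\ge1$ with $2^{-j}\le a_n/2$. Put

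$$L_j=\max\{\lceil na_n^d\rceil:\ j(n)\le j\},$$

with $\max\emptyset=1$. A set of *level $j$* is formed as follows. Choose a dyadic cube $Q\subset[0,1)^d$ of side $2^{-j}$, and cut it into $L_j$ congruent slabs $Q_l$. Choose dyadic intervals $T_l\subset[0,1)$ of length $2^{-j}$, and take $C=\bigcup_lQ_l\times T_l$. Let $\mathcal F$ consist of the sets of all levels.

Each level is finite. Every set of level at least $j$ lies in one of finitely many columns of probability $2^{-jd}$. Hence $\mathcal F$ is Glivenko–Cantelli for $P$. Moreover $m^x(C)\le2^{-j}$ at level $j$, so every $m^x$ lies in the separable space $c_0(\mathcal F)$. By Lemma 10(b), $\mu(G)=1$.

Let $Q$ be the cube of side $2^{-j(n)}$ containing $x$. It lies in $I(x,a_n)$, and for large $n$ its volume is at least $4^{-d}a_n^d$. Each of its slabs has probability at most $1/n$. The expected number of occupied slabs is therefore at least $4^{-d}na_n^d/2$. By (12) and (2), the actual number is eventually at least half of this, while $N_n\le2na_n^d$. Some set of level $j(n)$ contains an observation from every occupied slab, and its $m^x$-measure is $2^{-j(n)}$. Thus $\liminf D_n(x)\ge4^{-d}/8$ almost surely.

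Now let $a_n=n^{-\alpha}$ and $j=j(n)$. Then $L_j=O(na_n^d)$. Let $M$ be the largest number of $X_i$ in one dyadic cube of side $2^{-j}$. Chernoff's bound gives $\mathbb EM=O(na_n^d)$.

Suppose that $s$ observations are shattered, where $s>\max(2M,8L_j)$. Sets of level at least $j$ pick out subsets of size at most $M$, and there are at most $2^{s-1}$ such subsets. A level $i<j$ picks out at most

$$s(1+s/L_i)^{L_i}\le s\,9^{s/8}$$

nonempty subsets. Indeed, one chooses an occupied cube, and then in each slab either an occupied interval or none. So $2^{s-1}\le js\,9^{s/8}$, which forces $s=O(\ln(j+1))$. Hence $v_n(\gamma)=O(na_n^d)$. □

REMARK. Two variants justify the statement following Theorem 1.

First, let level $j$ consist of the sets $Q\times T$, where $T$ is a union of at most $j$ dyadic intervals of length $2^{-j}$. The same argument gives $\mu(G)=1$. But every finite subset of $\{x\}\times[0,1)$ lies in sets of arbitrarily small $m^x$-measure. So the class is Glivenko–Cantelli for no $m^x$.

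Second, keep the slabs, but let $Q$ be the unit cube at every level. The traces on each fibre are intervals, so the class is Glivenko–Cantelli for every $m^x$. But almost every finite sample lies in sets of arbitrarily small $P$-measure, so $\mu(G)<1$.

**PROOF OF THEOREM 6.** (a) Orthants form a Vapnik–Chervonenkis class, so $W=\emptyset$ and (6) holds. By Theorem 1, it suffices to prove that $\max_j\Delta_j\le J\le\sum_j\Delta_j$ almost everywhere.

The sets $\{y_j\le t\}$ and $\{y_j<t\}$ are pointwise limits of rational orthants. This gives the first inequality.

For the second, let $S_j$ consist of the rationals and the atoms of the $j$th marginal of $P$. Let $Z$ be the union of all $P$-null sets of the form $\{z:z\le q,\ z_j\ge t\}$, where $q\in\prod S_l$, $1\le j\le p$ and $t\in\mathbb R$. For fixed $q$ and $j$ these sets are nested. So $P(Z)=0$, and $m^x(Z)=0$ for almost all $x$.

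Take orthants $C_k,C_k'$ with $P(C_k\triangle C_k')\to0$. Pass to a subsequence along which all corner coordinates are monotone. The sets then converge pointwise to products $C,C'$ of lower intervals, and $P(C\setminus C')=0$. Let $c$ be the corner of $C$.

Suppose that $y\in C\setminus C'$ lies on none of the $P$-null hyperplanes $\{z_l=c_l\}$. Then there is $q\in C\cap\prod S_l$ with $y\le q$. Choose $j$ so that $y_j$ is outside the $j$th factor of $C'$. The set $\{z:z\le q,\ z_j\ge y_j\}$ contains $y$ and lies in $C\setminus C'$. Hence $y\in Z$.

It follows that $m^x(C\setminus C')\le\sum_l\Delta_l(x)$ whenever $m^x(Z)=0$. Interchanging $C$ and $C'$ gives $J(x)\le\sum_l\Delta_l(x)$.

(b) We first show that, if $g\ge0$ and $\mathbb Eg(Y)^r<\infty$, then

$$\limsup_nm_n^x(g)\le2m^x(g)\quad\text{with probability one, for almost all }x.\tag{18}$$

Put $M_n=\epsilon na_n^d/\ln n$. Almost surely $\max_{i\le n}g(Y_i)=o(n^{1/r})$, so this maximum is eventually at most $M_n$. Let $\xi_i=\min(g(Y_i),M_n)1_{\{X_i\in I(x,a_n)\}}$. Since $e^s\le1+2s$ on $[0,1]$, Markov's inequality gives

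$$\mathbb P\Big(\sum_{i\le n}\xi_i\ge2\sum_{i\le n}\mathbb E\xi_i+2M_n\ln n\Big)\le n^{-2}.$$

Apply Borel–Cantelli, divide by $N_n\sim np_n$, use (10), and let $\epsilon\to0$. This proves (18).

Now put $g_L=h^{-1}1_{\{h^{-1}>L\}}$. As in Stute (1986), monotonicity of $h$ yields

$$D_n(h,x)\le LD_n(x)+m_n^x(g_L)+m^x(g_L).$$

By (18), $D_n(x)\to0$ implies $D_n(h,x)\to0$.

Conversely, $D_n(h,x)\to0$ gives uniform convergence of the distribution functions on $\{y\le y_0\}$, for every $y_0$. Replacing $y$ by $y\wedge y_0$ changes a distribution function by at most the mass outside $(-\infty,y_0]$. Hence $D_n(x)\to0$. Now apply (a). □

**PROOF OF THEOREM 7.** (a) Necessity follows from Theorem 1(a), since $\int m^x(W)\,\mu(dx)=P(W)$.

For sufficiency, note that the laws absolutely continuous with respect to $P$ are separable in total variation. Apply (15) with a countable algebra generating the Borel sets in place of $\mathcal F$. This shows that the total variation distance $\tau_n$ between $\bar m^x_{a_n}$ and $m^x$ tends to zero for almost all $x$.

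A witness for $m^x$, intersected with $\{dm^x/dP>0\}$, would be a witness for $P$. So $\mathcal F$ is Glivenko–Cantelli for $m^x$. Let $e_N\to0$ be the expected uniform error of a sample of size $N$ from $m^x$. Coupling such a sample termwise with the sample in the window gives

$$\mathbb E(D_n(x)\mid N_n=N)\le\tau_n+e_N.$$

The concentration assertion of Lemma 9, together with (2), finishes the proof.

(b) Ranga Rao (1962) proved that weak convergence to a law which charges no convex boundary is uniform over convex sets. In particular $W=\emptyset$. By (16), applied to a countable convergence-determining family, $m^x_n\to m^x$ weakly with probability one for almost all $x$. This proves sufficiency.

For necessity, approximate the interior of a closed convex set $C$ from inside by closed convex sets. Since $P(\partial C)=0$, this gives $J(x)\ge m^x(\partial C)$. Now apply Theorem 1(a). □
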